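# A Short Convergence Proof for Alternated Inertial Fixed Point Algorithms

Claude

*Autonomous unpublished manuscript*

We give a short proof of Matsushita's weak convergence theorem for the alternated inertial iteration of averaged mappings in a real Hilbert space. The hypotheses are his: a common fixed point, a joint demiclosedness condition, and bounds on the averaging and inertial parameters. The extrapolated points form a Krasnoselskiĭ-Mann sequence without inertia, and the iterates lie on the segments joining its consecutive terms. Every conclusion then follows from a single one-step estimate, and the residuals vanish without the original restriction to a single nonexpansive mapping. We also show that, under these hypotheses, Fejér monotonicity of the even iterates can be asserted only from some index on.

**Keywords:** Averaged mapping, common fixed point, alternated inertia, Krasnoselskiĭ-Mann algorithm, Fejér monotonicity, weak convergence.

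**2010 Mathematics Subject Classification:** Primary 47H09; Secondary 47J25.

## 1. Introduction

The Krasnoselskiĭ-Mann algorithm is easy to analyze because no step increases the distance to a fixed point (see [1, Chapter 5]). Inertia generally destroys this property, and convergence proofs for inertial algorithms work with auxiliary energies instead (see, e.g., [6]). Mu and Peng [7] restored monotonicity along every second iterate of the proximal point algorithm by using inertia only at alternate steps. Iutzeler and Hendrickx [2, Lemma 6] extended this to one averaged mapping in finite dimensions. Descent of function values was studied in [3], and quantitative results based on a partial form of Fejér monotonicity were obtained in [9].

Matsushita [5, Theorem 3.5] established weak convergence for a sequence of averaged mappings in a Hilbert space. His is the only proof of the full theorem known to us. It estimates the composition of two steps, draws conclusions for the even iterates, and transfers them to the odd iterates.

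Our starting point is a remark of Iutzeler and Hendrickx [2, Section 3.3.2]. In discussing the gradient method for a quadratic function, they point out that alternated inertia is equivalent to alternated relaxation. That observation is theirs, although they prove their convergence lemma separately, by generalizing the argument of [7]. We base the whole proof on it, together with the fact that each iterate lies between two consecutive extrapolated points. The contributions of this note are the following:

- We prove Matsushita's theorem under his hypotheses (Theorem 3.4) with one expansion of a squared norm. No two-step estimate occurs, even and odd indices are treated together, and no convergence theorem is quoted.
- The same argument gives the residual assertion for an arbitrary sequence of mappings satisfying these hypotheses. In [5] it requires all the mappings to be relaxations of one nonexpansive mapping.
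- We show that weak convergence persists when the inertial parameters reach the bound excluded in [5], and can fail beyond it (Section 4).

One correction is unavoidable. In [5, Theorem 3.5(i)] the whole even subsequence is said to be Fejér monotone, although only the upper limit of the inertial parameters is restricted. Taken literally, this is false (Example 4.1). The proof in [5] begins by assuming that the bound holds at every index. We obtain monotonicity of the whole even subsequence in that case, and monotonicity from an explicit index on in general.

Section 2 fixes the notation. Section 3 contains the theorem and its complete proof. Section 4, which that proof does not use, examines the inertial bound, and Section 5 is a brief summary.

## 2. Preliminaries

Throughout, $\mathbb N=\{1,2,\dots\}$, $\mathcal H$ is a real Hilbert space, $I$ is its identity mapping, and $\rightharpoonup$ stands for weak convergence. A *weak cluster point* of a sequence is the weak limit of a subsequence. Every bounded sequence in $\mathcal H$ has a weak cluster point, and it converges weakly if it has only one. Expanding the inner products gives

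$$\|(1-\lambda)x+\lambda y\|^2=(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)\|x-y\|^2 \tag{1}$$

for $x,y\in\mathcal H$ and $\lambda\in\mathbb R$. We need no other background results.

A mapping $S:\mathcal H\to\mathcal H$ is *nonexpansive* if $\|S(x)-S(y)\|\le\|x-y\|$ for all $x,y\in\mathcal H$. Its set of fixed points is written $\mathrm{Fix}(S)$. For such $S$ and $\alpha\in(0,1)$, the mapping $(1-\alpha)I+\alpha S$ is called *$\alpha$-averaged*. It is again nonexpansive and has the same fixed points as $S$. A sequence $\{z_k\}$ is *Fejér monotone* with respect to $C\subset\mathcal H$ if $\{\|z_k-u\|\}$ is nonincreasing for each $u\in C$.

## 3. Alternated inertial algorithm and convergence result

We work in the setting of [5, Section 3]. For $k\in\mathbb N$, let

$$T_k=(1-\alpha_k)I+\alpha_kS_k,$$

where $\alpha_k\in(0,1)$ and $S_k:\mathcal H\to\mathcal H$ is nonexpansive. We suppose that

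$$C:=\bigcap_{k=1}^\infty\mathrm{Fix}(T_k)=\bigcap_{k=1}^\infty\mathrm{Fix}(S_k)$$

is nonempty and that the following demiclosedness condition holds ([5, condition (4)]; see also [4]):

$$\text{if } k_1<k_2<\cdots,\quad z_j\rightharpoonup z\quad\text{and}\quad z_j-T_{k_j}(z_j)\to0,\quad\text{then } z\in C. \tag{2}$$

**Algorithm 3.1.** *Given $x_0,x_1\in\mathcal H$ and $\{\gamma_k\}\subset[0,\infty)$, compute for $k\in\mathbb N$*

$$\overline x_k=\begin{cases}x_k&(k\text{ even}),\\ x_k+\gamma_k(x_k-x_{k-1})&(k\text{ odd}),\end{cases}\qquad x_{k+1}=T_k(\overline x_k).$$

### 3.1. Convergence analysis

We first remove the inertia.

**Lemma 3.2.** *Set $\lambda_k:=\alpha_k$ for odd $k$ and $\lambda_k:=(1+\gamma_{k+1})\alpha_k$ for even $k$. Then, for every $k\in\mathbb N$,*

$$\overline x_{k+1}=(1-\lambda_k)\overline x_k+\lambda_kS_k(\overline x_k), \tag{3}$$

*and $x_{k+1}=T_k(\overline x_k)$ lies on the segment joining $\overline x_k$ to $\overline x_{k+1}$.*

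**Proof.** We have $x_{k+1}-\overline x_k=\alpha_k(S_k(\overline x_k)-\overline x_k)$. If $k$ is odd, then $\overline x_{k+1}=x_{k+1}$. If $k$ is even, then $x_k=\overline x_k$, so $\overline x_{k+1}-\overline x_k=(1+\gamma_{k+1})(x_{k+1}-\overline x_k)$. This gives (3), and the last claim follows from $0<\alpha_k\le\lambda_k$. □

The conditions on the parameters are those of [5, Assumption 3.4].

**Assumption 3.3.** There is $c\in(0,1)$ such that

(A1) $\alpha_k\le c$ for all $k\in\mathbb N$;

(A2) $\limsup_k\gamma_k<(1-c)/c$.

**Theorem 3.4.** *In the above setting, let $\{x_k\}$ be generated by Algorithm 3.1 and let Assumption 3.3 hold. Let $m\in\mathbb N$ be any index such that $\gamma_{2k+1}\le(1-c)/c$ for all $k\ge m$; one exists by (A2). Then:*

(i) *$\{x_{2k}\}_{k\ge m}$ is Fejér monotone with respect to $C$. In particular, the whole sequence $\{x_{2k}\}_{k\ge1}$ is Fejér monotone if $\gamma_k\le(1-c)/c$ for all $k$.*

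(ii) *$x_k\rightharpoonup p$ for some $p\in C$.*

(iii) *$\|x_k-T_k(x_k)\|\to0$. If $\inf_k\alpha_k>0$, then also $\|x_k-S_k(x_k)\|\to0$.*

**Proof.** Let $\ell_k:=\|\overline x_{k+1}-\overline x_k\|=\lambda_k\|S_k(\overline x_k)-\overline x_k\|$ be the length of the segment in Lemma 3.2. Since $x_{k+1}=T_k(\overline x_k)$ lies on it,

$$\|\overline x_k-T_k(\overline x_k)\|\le\ell_k\qquad\text{and}\qquad\|x_{k+1}-\overline x_{k+1}\|\le\ell_k. \tag{4}$$

For $u\in C$ we have $\|S_k(\overline x_k)-u\|\le\|\overline x_k-u\|$, so (1) and (3) give

$$\|\overline x_{k+1}-u\|^2\le\|\overline x_k-u\|^2-(\lambda_k^{-1}-1)\,\ell_k^2. \tag{5}$$

(i) For $k\ge2m$ we have $\lambda_k\le1$. By (5), $\{\overline x_k\}_{k\ge2m}$ is Fejér monotone, and $\{x_{2k}\}_{k\ge m}$ is a subsequence of it.

(ii) Since $\limsup_k\lambda_k\le c\,(1+\limsup_k\gamma_k)<1$, inequality (5) shows that $\{\|\overline x_k-u\|\}$ converges for each $u\in C$ and that $\ell_k\to0$. Thus $\{\overline x_k\}$ is bounded, and its weak cluster points lie in $C$ by (4) and (2). If $p$ and $q$ are two of them, the convergent sequence

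$$\|\overline x_k-q\|^2-\|\overline x_k-p\|^2=\langle 2\overline x_k-p-q,\;p-q\rangle$$

has the subsequential limits $\|p-q\|^2$ and $-\|p-q\|^2$, so $p=q$. Hence $\overline x_k\rightharpoonup p\in C$, and $x_k\rightharpoonup p$ by (4).

(iii) As $T_k$ is nonexpansive, (4) gives, for $k\ge2$,

$$\alpha_k\|x_k-S_k(x_k)\|=\|x_k-T_k(x_k)\|\le2\|x_k-\overline x_k\|+\|\overline x_k-T_k(\overline x_k)\|\le2\ell_{k-1}+\ell_k\to0.\qquad\square$$

**Remark 3.5.**

- Taking $S_k=S$ and $\alpha_k\ge d>0$ in (iii) gives [5, Theorem 3.5(iii)].
- Inequality (5) is the classical Krasnoselskiĭ-Mann estimate (see [1, Chapter 5]), and the uniqueness argument in (ii) goes back to Opial [8]. Both are derived above rather than quoted.
- The central estimate of [5], numbered (7) there, applies a quoted inequality for averaged mappings twice, applies (1) with a negative weight, and recombines the resulting terms. Here one application of (1) replaces that computation. The separate treatment of the odd residuals also disappears, and this was the step that required $S_k=S$.
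- The proof of (i) shows more than is stated: the points $\overline x_k$ at which the mappings are evaluated are Fejér monotone at every step $k\ge2m$.

## 4. Inertial bound and limiting case

We first show that the index $m$ cannot be dropped from Theorem 3.4(i). In both examples below, $\mathcal H=\mathbb R$, $S_k=-I$ and $\inf_k\alpha_k>0$. Then $C=\{0\}$, and (2) holds because $z-T_k(z)=2\alpha_kz$.

**Example 4.1.** Let $\alpha_k=c=1/4$, so that $T_k(z)=z/2$. Let $\gamma_3=9$ and $\gamma_k=0$ for $k\ne3$. Assumption 3.3 is satisfied. Starting from $x_0=x_1=2$, we obtain

$$x_2=1,\qquad x_3=1/2,\qquad\overline x_3=-4,\qquad x_4=-2.$$

Since $|x_4|>|x_2|$, the sequence $\{x_{2k}\}_{k\ge1}$ is not Fejér monotone with respect to $C$.

The choice $\gamma_k\equiv(1-c)/c$ is excluded by (A2), but is allowed in [2, Lemma 6] for one mapping in finite dimensions. Our argument covers it as well.

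**Proposition 4.2.** *Assertions (i) and (ii) of Theorem 3.4 remain true if (A2) is weakened to $\gamma_k\le(1-c)/c$ for all sufficiently large $k$.*

**Proof.** The derivations of (4), (5) and (i) are unchanged, so $\{\|\overline x_k-u\|\}$ converges for each $u\in C$. Since $\lambda_{2k-1}\le c$, inequality (5) yields $\ell_{2k-1}\to0$. Every weak cluster point of $\{\overline x_k\}$ is therefore one of $\{\overline x_{2k-1}\}$, and lies in $C$ by (4) and (2). The uniqueness argument in (ii) gives $\overline x_k\rightharpoonup p\in C$. Finally, by Lemma 3.2, for every $v\in\mathcal H$,

$$|\langle x_{k+1}-p,v\rangle|\le\max\{|\langle\overline x_k-p,v\rangle|,\ |\langle\overline x_{k+1}-p,v\rangle|\}\to0.\qquad\square$$

Under (A1), no larger bound guarantees convergence.

**Example 4.3.** Let $c\in(0,1)$ and $\gamma_k\equiv\gamma>(1-c)/c$. Take $\alpha_k=c$ for even $k$ and $\alpha_k=\varepsilon\in(0,c]$ for odd $k$, and let $x_0=x_1=1$. Then $x_2=1-2\varepsilon$, and (3) gives

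$$x_{2k+2}=(1-2\varepsilon)\bigl(1-2c(1+\gamma)\bigr)x_{2k}\qquad(k\in\mathbb N).$$

Because $c(1+\gamma)>1$, we have $|x_{2k}|\to\infty$ when $\varepsilon$ is small enough.

## 5. Conclusions

Viewed at its extrapolated points, the alternated inertial algorithm is a Krasnoselskiĭ-Mann algorithm, and Assumption 3.3 keeps its relaxation parameters eventually bounded away from one. Given a common fixed point and condition (2), the single estimate (5) yields eventual Fejér monotonicity of the even iterates, weak convergence and vanishing residuals.
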